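\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newcommand\IR{\mathbb{R}}
\newcommand\IE{\mathbb{E}}
\newcommand\IP{\mathbb{P}}
\newcommand\OUI{\mathcal{O}\cup\mathcal{I}}
\newcommand\F{\mathcal{F}}
\newcommand\RK{\mathcal{R}_{\mathrm{KL}}}
\newcommand\RH{\mathcal{R}_{H}}
\newcommand\RL{\mathcal{R}_{\leq}}

\title{Density Estimation without Bumps:\\ Minimax Kullback--Leibler Rates and the Optimality of Median-of-Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust density estimators are meant to avoid bumps where the inliers have no mass. They are often compared through the Kullback--Leibler divergence $D(\hat f\|f)$, which penalizes such bumps. We develop a minimax theory for this loss. For $\alpha$-H\"older densities on $[0,1]^d$, with $k$ adversarial outliers among $n$ points, the minimax rate at confidence $1-\delta$ is $((k+\log(n/\delta))/n)^{\alpha/(\alpha+d)}$ for every $\alpha>0$. When $\alpha\le1$, the Median-of-Means kernel density estimator attains it. For classes of linear dimension $M$, the worst-case rate is $M(M+k+\log(1/\delta))/n$, up to a factor $\log M$ in the first term. It is thus nearly quadratic in the dimension even without outliers. We also characterize the classes on which uniform consistency is possible. For convex classes under Huber contamination, we show that the cost of never overestimating the density is given by a modulus of continuity.
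\end{abstract}

\section{Introduction}

A kernel density estimator puts a bump on every observation, including the outliers. The estimators of Kim and Scott \cite{ks} and of Vandermeulen and Scott \cite{vs} reduce these bumps by reweighting the sample. Humbert, Le Bars, Minvielle and Vayatis \cite{mom} proposed a simpler method, MoM-KDE, which is the pointwise median of kernel estimates computed on disjoint blocks. They gave guarantees in $L_\infty$ and $L_1$, and left minimax optimality as an open question. Wen, Betken and Huang \cite{wen} later applied the same median to forests.

The minimax theory of contaminated density estimation has concentrated on metric losses. Chen, Gao and Ren \cite{cgr} treat total variation, Baraud and Birg\'e \cite{bb} the Hellinger distance, and Liu and Gao \cite{lg} the pointwise loss. Besov and $L_p$ norms are covered in \cite{usp,zr}. These losses barely notice a small mass placed where the true density vanishes. Indeed, an ordinary kernel estimator with a suitable bandwidth is already optimal in \cite{lg}.

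The first evaluation criterion in \cite{mom} is of a different kind. It is the divergence $D(\hat f\|f)=\int\hat f\log(\hat f/f)$, often called the reverse Kullback--Leibler divergence. It is infinite as soon as $\hat f$ can generate points that $f$ cannot. The opposite divergence $D(f\|\hat f)$ has a well-developed minimax theory \cite{yb,ratio}. For $D(\hat f\|f)$, bounds are known for particular estimators on clean data, such as empirical frequencies \cite{mardia} and the log-concave maximum likelihood estimator \cite{kgs}. Related requirements appear in learning with one-sided error \cite{nat} and in the safe aggregation of generative models by pointwise order statistics \cite{kkz}. We know of no general minimax theory for this loss when density ratios are unbounded, with or without outliers.

\paragraph{Contributions.} We determine the minimax rate over H\"older classes of every order, jointly in the sample size, the number of outliers and the confidence level. MoM-KDE with a compactly supported kernel attains it in the range $\alpha\le 1$ considered in \cite{mom}. For this loss, the optimality question therefore has a positive answer, under both adversarial and Huber contamination (Proposition \ref{p:holder}).

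We then show that mixtures of $M$ known densities can require of order $M^2/\log M$ observations, whereas order $M$ suffices for the Hellinger distance and for $D(f\|\hat f)$ \cite{ratio}. We give a nearly matching upper bound for every class of linear dimension $M$ (Proposition \ref{p:dim}).

Finally, we treat general classes. Proposition \ref{p:any} is a necessary and sufficient condition for uniform consistency. Proposition \ref{p:convex} bounds the risk over a convex class, from both sides, by the Hellinger risk plus the mass of the points at which a statistically close density is much smaller.

\section{Median-of-Means and the Kullback--Leibler loss}

Densities are taken with respect to a $\sigma$-finite measure $\mu$ on a standard Borel space. We write $f(A)=\int_Af$, and inequalities between functions hold almost everywhere. For nonnegative integrable $q$ and $f$, let
\[
D(q\|f)=\int\Big(q\log\frac qf-q+f\Big),\qquad H^2(q,f)=\int(\sqrt q-\sqrt f)^2 .
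\]
Comparing $\varphi(u)=u\log u-u+1$ with $(\sqrt u-1)^2$ gives
\begin{equation}\label{e:comp}
f(\{q=0\})\le H^2(q,f)\le D(q\|f),\qquad D(q\|f)\le C\log(eA)\,H^2(q,f)\ \text{ if } q\le Af,\ A\ge1 .
\end{equation}
With $Z=\int q$ we have $D(q\|f)=Z\,D(q/Z\,\|f)+\varphi(Z)$. Since $\varphi(1/2)>1/10$,
\begin{equation}\label{e:norm}
D(q\|f)\le 1/10\quad\Longrightarrow\quad Z\ge1/2\ \text{ and }\ D(q/Z\,\|f)\le2D(q\|f).
\end{equation}
So it is enough to construct unnormalized estimates.

\subsection{Outlier setup}

In the $\OUI$ framework, an unknown set $\mathcal O$ of at most $k$ of the $n$ indices carries outliers. These are arbitrary and may depend on the inliers. The inliers are i.i.d.\ with a density $f$ from a class $\F$. In Huber's model the sample is i.i.d.\ from $P=(1-\varepsilon)f\mu+\varepsilon G$, where $f\in\F$ and $G$ is any law. We call such a pair $(f,P)$ \emph{admissible}.

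Estimators are jointly measurable and may be randomized. The minimax risk $\RK(n,k,\delta)$ is the infimum of the $r$ for which some density estimator satisfies $\IP(D(\hat f\|f)>r)\le\delta$ for all $f\in\F$ and all outliers. Its analogue in Huber's model is $\RK^\varepsilon(n,\delta)$. Conditioning on the set of contaminated indices, and using the Bernstein and Markov inequalities for its size, gives
\begin{equation}\label{e:models}
\RK^\varepsilon(n,2\delta)\le\RK\big(n,2n\varepsilon+2\log\tfrac1\delta,\delta\big),\qquad
\RK(n,k,\delta)\ge\RK^{k/(16n)}\big(n,\delta+\tfrac1{16}\big).
\end{equation}
A lower bound for clean data holds in both models.

\subsection{The pointwise median}

\begin{Definition}[MoM-KDE \cite{mom}]
Form $S$ disjoint blocks $B_1,\dots,B_S$ of $m=\lfloor n/S\rfloor$ indices, independently of the data. Given a kernel $K$ and a bandwidth $h$, let
\[
\tilde f(x)=\operatorname*{Median}_{1\le s\le S}\ \frac1{mh^d}\sum_{i\in B_s}K\Big(\frac{X_i-x}h\Big),\qquad \hat f_{MoM}=\tilde f\Big/\!\int\tilde f .
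\]
\end{Definition}

The usual analysis of medians in normed spaces \cite{minsker} uses the triangle inequality, which $D$ does not satisfy. The pointwise median does not need it. The next lemma is a quantitative form of the comparison with clean blocks used in \cite{mom}.

\begin{lemma}\label{l:median}
Let $q$ be a random nonnegative function and let $q^\circ(x)$ be a measurable median of $q(x)$. If $D(q\|f)\le r$ with probability at least $3/4$, then $D(q^\circ\|f)\le4r$. The same holds for $H^2$.
\end{lemma}

Applied to a uniformly chosen block, Lemma \ref{l:median} gives upper bounds. Applied to the sampling distribution of an arbitrary estimator, it gives lower bounds.

\begin{lemma}\label{l:radius}
Let $\delta\le1/8$ and let $(f,P)$ be admissible. Call $g$ \emph{plausible} if there is an admissible pair $(g,Q)$ such that $Q^n(E)\le\delta$ implies $P^n(E)\le1/4$ for every (possibly randomized) event $E$. This holds in particular if $H^2(P,Q)\le1/(64n)$. For every $r>\RK^\varepsilon(n,\delta)$, a single function $q$ satisfies $D(q\|g)\le4r$ for all plausible $g$. Consequently, for any plausible $g_1,g_2,\dots$,
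\[
\RK^\varepsilon(n,\delta)\ge\frac14\,f\Big(\bigcup_j\{g_j=0\}\Big).
\]
\end{lemma}

The two-point method bounds a metric risk by the diameter of the set of plausible densities \cite{dl,cgr}. Lemma \ref{l:radius} uses its radius, so that the zero sets of all these densities count together.

\begin{Example}
Split $[0,1]$ into $1/\varepsilon$ equal intervals. Let $\F$ consist of the uniform density $f$ and of the uniform densities $g_j$ on the complement of the $j$-th interval. Every $g_j$ can be contaminated into $f$, so $\RK^\varepsilon(n,1/8)\ge1/4$ for every $n$. Yet the constant estimator $f$ has squared Hellinger error at most $2\varepsilon$.
\end{Example}

\subsection{Time complexity}

Evaluating $\tilde f$ at a point takes $O(n)$ operations and needs no training. The other estimators below use pairwise tests on a net, or the minimax theorem. They serve to identify the statistical limits, and we make no claim about their running time.

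\section{Theoretical analysis}

We begin with H\"older classes and then turn to more general ones. All proofs are in the appendix.

\subsection{Setup and assumptions}

\begin{Definition}[H\"older class]
Let $\alpha>0$ and $\ell=\lceil\alpha\rceil-1$. The class $\mathcal P(\alpha,L)$ consists of the densities on $\IR^d$ that vanish outside $[0,1]^d$ and whose partial derivatives of order $\ell$ are $(\alpha-\ell)$-H\"older with constant $L$.
\end{Definition}

\noindent\textbf{Assumption 1.} (Kernel) $K$ is nonnegative, bounded, supported in $[-1,1]^d$, and $\int K=1$.

\medskip\noindent\textbf{Assumption 2.} (Finite resolution) The sample space is a compact metric space, $\mu$ is a probability, and the members of $\F$ are continuous and bounded by $N$. There is a partition into at most $N$ cells of positive measure, on each of which every $f\in\F$ oscillates by at most $\zeta$, where $0<\zeta\le1/n$.

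\medskip
Assumption 2 is used only in Proposition \ref{p:convex}. Any subclass of a H\"older class satisfies it with $\zeta=n^{-a}$ and $\log N=O(\log n)$, for any fixed $a\ge1$. In Proposition \ref{p:holder}, the positive constants $c,C,\dots$ may depend on $\alpha,d,L,K$. Elsewhere they are absolute.

\subsection{Minimax optimality of MoM-KDE}

\begin{proposition}[H\"older classes]\label{p:holder}
Let $\F=\mathcal P(\alpha,L)$ with $\alpha>0$ and $L\ge L_0(\alpha,d)$. Let $\delta\le1/16$ and suppose that $\tau=(k+\log(n/\delta))/n\le c_0$. Then
\[
c\,\tau^{\alpha/(\alpha+d)}\le\RK(n,k,\delta)\le C\,\tau^{\alpha/(\alpha+d)} .
\]
If $\alpha\le1$ and Assumption 1 holds, then MoM-KDE with $S=\lceil C_1n\tau\rceil$ and $h=c_1(S/n)^{1/(\alpha+d)}$ satisfies, with probability at least $1-\delta$,
\[
\hat f_{MoM}\le Cf\qquad\text{and}\qquad D(\hat f_{MoM}\|f)\le C\,\tau^{\alpha/(\alpha+d)} .
\]
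The same statements hold in Huber's model with $k$ replaced by $n\varepsilon$.
\end{proposition}

Splitting the sample into order $k$ blocks may look wasteful, but for this loss no method does better. Note that the bandwidth is smaller than the one recommended for the $L_\infty$ loss in \cite{mom}. Where $f$ is small, most blocks then have no point in the window, and the median is exactly zero. By contrast, one distant outlier makes the loss of the ordinary kernel estimator infinite. The exponent $\alpha/(\alpha+d)$ is familiar from Hellinger estimation of densities that may vanish \cite{b86}. Here it also applies to the proportion of outliers, and the logarithm is necessary even when $k=0$.

\subsection{Finite-dimensional classes}

For $\alpha>1$, the upper bound above comes from the following lemma, applied to local polynomials.

\begin{lemma}\label{l:dim}
Let $\mathcal C$ be a set of densities contained in a linear space of dimension $M$, and let $r^2\ge C(M+k+\log(1/\delta))/n$. There is an estimator $q\ge0$ with the following property under $\OUI$. If the inlier density $f$ satisfies $H(f,p)\le r$ for some $p\in\mathcal C$, then with probability at least $1-\delta$ we have $q\le p$ and $H^2(q,p)\le C'Mr^2$.
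\end{lemma}

\begin{proposition}[Linear dimension $M$]\label{p:dim}
Let $M\ge4$, $\delta\le1/16$ and $M(M+k+\log(1/\delta))\le c_0n$. With the supremum over all classes contained in a linear space of dimension $M$,
\[
c\,\frac Mn\Big(\frac M{\log M}+k+\log\frac1\delta\Big)\le\sup_\F\RK(n,k,\delta)\le C\,\frac Mn\Big(M+k+\log\frac1\delta\Big).
\]
For large $M$, the lower bound $cM^2/(n\log M)$ holds without outliers for the mixtures of $M$ known densities.
\end{proposition}

The squared Hellinger risk is at most $C(M+k+\log(1/\delta))/n$. Avoiding bumps can thus multiply each term by the dimension, up to the logarithm in the first one.

\subsection{General classes}

Define $\RH^\varepsilon(n,\delta)$ like $\RK^\varepsilon(n,\delta)$, for nonnegative estimates $q$ and the loss $H^2(q,f)$. The largest radius of a Hellinger ball of $\F$, measured by $D$, is
\[
\Psi(t)=\sup_{f\in\F}\ \inf_{q\ge0}\ \sup\{D(q\|g):g\in\F,\ H^2(f,g)\le t\}.
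\]

\begin{proposition}[Consistency]\label{p:any}
For any class $\F$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\RK(n,0,1/16)\to0$.
\item[(ii)] $\RK(n,k_n,\delta_n)\to0$ whenever $k_n+\log(1/\delta_n)=o(n)$.
\item[(iii)] $\RH^0(n,1/16)\to0$, and $\Psi(t)\to0$ as $t\to0$.
\end{enumerate}
\end{proposition}

The proof gives a lower bound in terms of balls of squared radius $1/n$, and an upper bound in terms of balls of squared radius $\RH^0$. The latter is usually far larger. For convex classes, the small radius turns out to suffice up to a logarithm, even though $f$ cannot be located that precisely. For an admissible pair $(f,P)$, define the lower envelope
\[
\lambda_{P,t}(x)=\inf\{g(x):(g,Q)\text{ admissible},\ H^2(P,Q)\le t\},
\]
and for $0\le\gamma\le1$ set
\[
\Omega(t)=\sup_{(f,P)}H^2(\lambda_{P,t},f),\qquad
W_\gamma(t)=\sup_{(f,P)}\ \sup_{(g_j,Q_j)}f\Big(\bigcup_j\{g_j\le\gamma f\}\Big).
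\]
The last supremum is over countable families of admissible pairs with $H^2(P,Q_j)\le t$. This union resembles the disagreement region of active learning \cite{hanneke}. Finally, let $\RL^\varepsilon(n,\delta)$ be the infimum of the $r$ for which some estimator satisfies both $q\le f$ and $H^2(q,f)\le r$ with probability at least $1-\delta$, for every admissible pair. This is the risk of estimation with no overestimation at all.

\begin{proposition}[Convex classes]\label{p:convex}
Let $\F$ be convex and satisfy Assumption 2. Let $\delta\le1/16$ and $t=n^{-1}\log(N/(\zeta\delta))$.
\begin{enumerate}
\item[(a)] For every $\gamma\in(0,1]$,
\begin{align*}
\RK^\varepsilon(n,\delta)&\ge c\big\{\RH^\varepsilon(n,\delta)+W_0\big(\tfrac1{64n}\big)\big\},\\
\RK^\varepsilon(2n,2\delta)&\le C\log(e/\gamma)\big\{\RH^\varepsilon(n,\delta)+W_\gamma(Ct)+\zeta/\gamma\big\},
\end{align*}
where the second bound requires its right-hand side to be less than $1/5$.
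\item[(b)] If $\delta\le2^{-8}$, then
\begin{align*}
\RL^\varepsilon(n,\delta)&\ge c\big\{\RH^\varepsilon(n,\delta)+\Omega\big(n^{-1}\log\tfrac1\delta\big)\big\},\\
\RL^\varepsilon(2n,2\delta)&\le C\big\{\RH^\varepsilon(n,\delta)+\Omega(t)+\zeta\big\}.
\end{align*}
Moreover $\Omega(As)\le4A^2\Omega(s)$ for all $s>0$ and $A\ge1$.
\end{enumerate}
\end{proposition}

When $\delta\le\zeta/N$, part (b) determines $\RL^\varepsilon$ up to absolute constants, the doubling of $n$ and $\delta$, and the remainder $\zeta$. The extra cost $\Omega$ compares only two distributions at each point $x$, and involves no entropy of $\F$. In part (a), $\gamma$ may be polynomially small in $n$. The two bounds then differ by logarithms, and by the difference between a density that vanishes and one that is polynomially small.

\section{Conclusion}

For the loss $D(\hat f\|f)$, an estimator must give up every region on which some plausible density vanishes. This accounts for the rates above, and it makes MoM-KDE minimax optimal over H\"older classes of order at most one.

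Three points remain open. The first is the factor $\log M$ in Proposition \ref{p:dim}. The second is an exact formula for $\RK^\varepsilon$ over all convex classes, since $W_0$ and $W_\gamma$ need not be comparable. The third is adaptation: our estimators use the class and an upper bound on the number of outliers.

\appendix
\begin{center}\large APPENDIX\end{center}

\section{Technical proofs}

Under $\OUI$, complete the inliers to an i.i.d.\ sample of size $n$, called the clean sample. It differs from the observed sample in at most $k$ places. Hoeffding's inequality gives the following fact.

\medskip\noindent\textbf{(B)} If $S\ge8k$ and each clean block has a given property with probability at least $15/16$, then with probability at least $1-e^{-S/128}$, at least $3S/4$ observed blocks have it.

\subsection*{Proof of Lemma \ref{l:median}}

At a fixed $x$, the integrand $\ell_x(q)$ of either loss decreases on $[0,f(x)]$ and is nondecreasing beyond. Hence $\ell_x(q(x))\ge\ell_x(q^\circ(x))$ with probability at least $1/2$. Let $E$ be the event that the loss is at most $r$. Both events occur with probability at least $1/4$, so $\ell_x(q^\circ(x))\le4\,\IE[\ell_x(q(x))1_E]$. Integrating in $x$ gives the result. \qed

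\subsection*{Proof of Lemma \ref{l:radius}}

The total variation between $P^n$ and $Q^n$ is at most $\sqrt n\,H(P,Q)$, which gives the sufficient condition. Take an estimator with risk $r$, and let $q$ be its pointwise median under $P^n$. For every plausible $g$ we have $P^n(D(\hat f\|g)\le r)\ge3/4$, so $D(q\|g)\le4r$ by Lemma \ref{l:median}. In particular $q$ vanishes on each $\{g_j=0\}$. Since $f$ is itself plausible, \eqref{e:comp} gives $f(\{q=0\})\le4r$. \qed

\subsection*{Proof of Lemma \ref{l:dim}}

Let $V$ be the linear space. For $g\ge0$ put, with $0/0=0$,
\[
\Phi_g(v)=\int\frac{v^2}{\sqrt{g^2+v^2}},\qquad \bar\Phi_g(v)=\int\big(\sqrt{g^2+v^2}-g\big).
\]
Both integrands increase with $|v|$, the functional $\bar\Phi_g$ is convex, and $\Phi_g/2\le\bar\Phi_g\le\Phi_g$. For $g'\ge0$, both $(\sqrt g+\sqrt{g'})^2$ and $\sqrt{g^2+(g'-g)^2}$ are comparable to $g+g'$. Therefore
\begin{equation}\label{e:phi}
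c\,H^2(g,g')\le\Phi_g(g'-g)\le C\,H^2(g,g').
\end{equation}

\emph{Step 1: an envelope.} We claim that for every density $g$ and every $t>0$, there is $U\ge0$ with $\Phi_g(U)=Mt$ such that $|v|\le U$ whenever $v\in V$ and $\Phi_g(v)\le t$. The argument is that of Lewis \cite{lewis}; see also \cite{jlls}.

Among bases $u=(u_1,\dots,u_M)$ of $V$, maximize $t\log|\det u|-\bar\Phi_g(|u|)$. Here $|u|$ is the pointwise Euclidean norm, and the determinant is relative to a fixed basis. A maximizer exists because $\bar\Phi_g(|u|)\ge\int|u|-1$. Differentiating along $(I+sA)u$ for every matrix $A$ gives
\[
\int\frac{uu^\top}{\sqrt{g^2+|u|^2}}=tI .
\]
Set $U=|u|$. Taking the trace gives $\Phi_g(U)=Mt$. If $v=\langle a,u\rangle$ with $|a|>1$, then $\sqrt{g^2+v^2}\le|a|\sqrt{g^2+U^2}$, so $\Phi_g(v)\ge t|a|>t$. Thus $\Phi_g(v)\le t$ forces $|a|\le1$ and $|v|\le U$.

\emph{Step 2: local entropy.} For mixtures, a bound of this kind appears in \cite{ratio}. Let $\mathcal N$ be a maximal $r$-separated subset of $(\mathcal C,H)$. We claim that for $g_0\in\mathcal C$ and $j\ge1$, at most $(Cj^4)^M$ points $g\in\mathcal N$ satisfy $H(g,g_0)\le jr$.

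By \eqref{e:phi}, each such $g-g_0$ lies in the symmetric convex body $\mathcal B=\{v\in V:\bar\Phi_{g_0}(v)\le Cj^2r^2\}$. For $\theta\le1$, cover $\mathcal B$ by $(5/\theta)^M$ translates of $(\theta/2)\mathcal B$. If $g-g_0$ and $g'-g_0$ lie in the same translate, then $v=g-g'$ satisfies $\Phi_{g_0}(v)\le C\theta j^2r^2$ by convexity.

On $\{g\ge g_0/2\}$ we have $(\sqrt g-\sqrt{g'})^2\le v^2/(g+g')\le Cv^2/\sqrt{g_0^2+v^2}$. The complement has $g_0$-mass at most $Cj^2r^2$, and there we use
\[
(\sqrt g-\sqrt{g'})^2\le|v|\le\sqrt\theta\,g_0+\sqrt{2/\theta}\;\frac{v^2}{\sqrt{g_0^2+v^2}} .
\]
Hence $H^2(g,g')\le C\sqrt\theta j^2r^2$, which is less than $r^2$ for $\theta=cj^{-4}$. This proves the claim. In particular $\mathcal N$ is finite.

\emph{Step 3: a Hellinger estimate.} We combine the tests of \cite{bb} as in \cite{b83}. Say that $g_0$ beats $g$ if $\sum_i\psi(X_i)<0$, where $\psi=(b-a)/(a+b)$, $a=\sqrt{g_0}$ and $b=\sqrt g$. Two densities cannot beat each other. Let $\hat g\in\mathcal N$ be a point that beats every point of $\mathcal N$ at distance at least $40r$ from it, or an arbitrary point if there is none.

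Choose $g_0\in\mathcal N$ within $r$ of $p$, so that $e:=H(f,g_0)\le2r$. Let $g\in\mathcal N$ with $\Delta:=H(g_0,g)\ge40r$. Since $\int\psi(a+b)^2=0$,
\[
\int\psi g_0=-\frac14\int(b-a)^2\,\frac{3a+b}{a+b}\le-\frac{\Delta^2}4,\qquad\int\psi^2g_0\le\Delta^2 .
\]
As $|\psi|\le1$, the Cauchy--Schwarz inequality gives $\int\psi f\le-\Delta^2/4+2\Delta e+e^2\le-\Delta^2/8$ and $\int\psi^2f\le(\Delta+e)^2$. The outliers change the sum by at most $2k<n\Delta^2/16$. By Bernstein's inequality for the clean sample, $g_0$ fails to beat $g$ with probability at most $\exp(-cn\Delta^2)$.

By Step 2, these probabilities sum to at most $\sum_{j\ge40}(Cj^4)^M\exp(-cnj^2r^2)\le\delta$. Outside this event, $g_0$ is a valid choice of $\hat g$, and every valid choice is within $40r$ of $g_0$. So $H(\hat g,p)\le41r$.

\emph{Step 4.} Apply Step 1 at $\hat g$ with $t=Cr^2$, and set $q=(\hat g-U)_+$. By \eqref{e:phi}, $\Phi_{\hat g}(p-\hat g)\le t$, so $q\le p$. Moreover $H^2(q,\hat g)\le C\Phi_{\hat g}(U)=CMt$. The triangle inequality concludes the proof. \qed

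\subsection*{Proof of Proposition \ref{p:holder}}

By \eqref{e:models}, it suffices to prove the upper bounds under $\OUI$, a lower bound $c\varepsilon^{\alpha/(\alpha+d)}$ in Huber's model at level $1/8$, and a lower bound $c(\log(n/\delta)/n)^{\alpha/(\alpha+d)}$ for clean data.

\paragraph{Upper bound for MoM-KDE.} We first show that $\tilde f\le Cf$. Outside $[-1,2]^d$, all clean block estimates vanish, and so does $\tilde f$. Cover $[-1,2]^d$ by at most $Ch^{-d}$ cubes $Q$ of side $h$, and let $Q^*$ be the concentric cube of side $3h$. By Markov's inequality, a clean block has at most $16mf(Q^*)$ points in $Q^*$ with probability at least $15/16$. By (B) and a union bound, if $C_1$ is large, then with probability at least $1-\delta/2$ this holds for every $Q$ in at least $3S/4$ observed blocks.

For $x\in Q$ we have $f(Q^*)\le Ch^d(f(x)+h^\alpha)$. If $f(x)\le h^\alpha$, then $16mf(Q^*)\le Cmh^{\alpha+d}<1$ for small $c_1$. Those blocks then have no point in $Q^*$, and $\tilde f(x)=0$. If $f(x)>h^\alpha$, then $\tilde f(x)\le16\|K\|_\infty h^{-d}f(Q^*)\le Cf(x)$.

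Next, let $\hat f$ be a clean block estimate and $f_h=\IE\hat f$. Pointwise,
\[
\IE\big(\sqrt{\hat f}-\sqrt{f_h}\big)^2\le\frac{\operatorname{Var}\hat f}{f_h}\le\frac{\|K\|_\infty}{mh^d},\qquad(\sqrt{f_h}-\sqrt f)^2\le|f_h-f|\le Ch^\alpha .
\]
Integrating over $[-1,2]^d$ gives $\IE H^2(\hat f,f)\le Ch^\alpha$. Markov's inequality, (B) and Lemma \ref{l:median} give $H^2(\tilde f,f)\le Ch^\alpha$ with probability at least $1-\delta/2$. We conclude by \eqref{e:comp} and \eqref{e:norm}.

\paragraph{Upper bound for every $\alpha$.} Partition $[0,1]^d$ into cubes $Q$ of side $h\asymp\tau^{1/(\alpha+d)}$. On each $Q$, a shifted Taylor polynomial $p$ of degree at most $\ell$ satisfies $f\le p\le f+\eta$, where $\eta=Ch^\alpha$. Its mass on $Q$ is at most one when $c_0$ is small.

Collapse the complement of $Q$ to a single point. Let $\mathcal C$ consist of the polynomials of degree at most $\ell$ that are nonnegative on $Q$ and have mass at most one there, with the remaining mass placed at that point. Its dimension is bounded, and on this space $H^2(f,p)\le\|f-p\|_1\le2\eta h^d$. Apply Lemma \ref{l:dim} at level $\delta h^d$ with $r^2=C\tau$. On $Q$, the function $(q-\eta)_+$ is then at most $f$, and its squared Hellinger error is at most $C\tau$.

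Gluing these functions gives, with probability at least $1-\delta$, a minorant of $f$ with error $C\tau h^{-d}\le C\tau^{\alpha/(\alpha+d)}$. We conclude again by \eqref{e:comp} and \eqref{e:norm}.

\paragraph{Densities with holes.} Fix a smooth function $0\le\chi\le1$ that equals one on a cube $A_0$, and a smooth density $\chi_1$, with disjoint supports in $[0,1]^d$. For small $h$, put $\eta=h^\alpha$ and $f=\eta\chi+(1-\eta\int\chi)\chi_1$.

Let $u,w:\IR^d\to[0,1]$ be smooth and equal to one for $|y|\ge1$. We take $u(y)=|y|^{2\lceil\alpha\rceil}$ near the origin, $u>0$ elsewhere, and $w(y)=0$ for $|y|\le1/2$. Then $\int-\log u<\infty$. The functions $u_\rho(y)=u(y)w(y/\rho)$ have derivatives up to order $\lceil\alpha\rceil$ bounded uniformly in $\rho\in(0,1]$. If the balls of radius $h$ around some points $z_j$ are disjoint and contained in $A_0$, then
\begin{equation}\label{e:holes}
g(x)=Z^{-1}f(x)\prod_ju_\rho\Big(\frac{x-z_j}h\Big)
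\end{equation}
belongs to $\mathcal P(\alpha,L_0)$ for a suitable $L_0(\alpha,d)$, and so does $f$. The normalizing constant $Z\in[1/2,1]$ does not depend on the positions $z_j$.

\paragraph{Lower bound with outliers.} Take one hole, $\rho=1$ and $\eta(2h)^d=\varepsilon$. Then $Z\ge1-\varepsilon$, so $(1-\varepsilon)g\le f$. The pairs $(f,f\mu)$ and $(g,f\mu)$ are both admissible, so $g$ is plausible. As the hole moves, finitely many zero sets cover half of $A_0$. Lemma \ref{l:radius} gives the lower bound $c\eta=c'\varepsilon^{\alpha/(\alpha+d)}$.

\paragraph{Lower bound without outliers.} Place order $h^{-d}$ disjoint cubes of side $3h$ in $A_0$. Let $A_j$ be their central subcubes of side $h$, and $A=\bigcup_jA_j$, so that $|A|\ge c$. Draw the $z_j$ independently and uniformly in $A_j$, and draw the sample from \eqref{e:holes}. We choose $\rho\le1/8$ so small that $n(2\rho h)^d\le|A|/8$.

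Suppose that an estimator has loss at most $c\eta$ with probability at least $1-\delta$, and let $T=\{\hat f>0\}$. On $A$ we have $g\ge c'\eta$ outside the balls of radius $h/8$ around the $z_j$, which occupy at most a quarter of $A$. By \eqref{e:comp}, for small $c$, a loss at most $c\eta$ forces $|T\cap A|\ge|A|/2$. Also, the number $N_0$ of observations in $A_0$ is at most $16n\eta$ with probability at least $7/8$. Let $E$ be the event that both hold. It depends only on the data and the estimate, and $\IP(E)\ge3/4$.

Given the data, the $z_j$ are independent. The density of $z_j$ on $A_j$ is proportional to
\[
\Lambda(z)=\prod_{i\le n}u_\rho\big((X_i-z)/h\big)\le1,
\]
so it is at least $h^{-d}\Lambda(z)$. Outside a set of $z$ of measure $|A|/8$, we may replace $u_\rho$ by $u$ in this product. Moreover,
\[
\int_A\sum_i-\log u\big((X_i-z)/h\big)\,dz\le CN_0h^d .
\]
By Markov's inequality, $\Lambda\ge\exp(-CN_0h^d)$ outside a subset of $A$ of measure $|A|/4$. On $E$, it follows that
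\[
\sum_j\IP(z_j\in T\mid\text{data},\hat f)\ge\sigma:=c_2h^{-d}\exp(-C_2nh^{\alpha+d}).
\]
Almost every point of $T$ is a Lebesgue density point of $T$. If some $z_j$ is such a point, the loss is infinite, because $g$ vanishes near $z_j$. Hence $\delta\ge\frac34(1-e^{-\sigma})$, which gives $\sigma\le2\delta$. Equivalently,
\begin{equation}\label{e:contra}
C_2nh^{\alpha+d}\ge\log\big(c_2h^{-d}/(2\delta)\big).
\end{equation}
Now choose $nh^{\alpha+d}=c_3\log(n/\delta)$ with $c_3$ small. If $1/\delta\ge n$, the right side of \eqref{e:contra} is at least $\log(1/\delta)\ge\frac12\log(n/\delta)$. Otherwise $h^{\alpha+d}\le2c_3n^{-1/2}$, and it is at least $\frac d{4(\alpha+d)}\log(n/\delta)$. In both cases \eqref{e:contra} fails. The risk is therefore at least $c\eta$, as required. \qed

\subsection*{Proof of Proposition \ref{p:dim}}

The upper bound follows from Lemma \ref{l:dim} with $p=f$, and from \eqref{e:comp} and \eqref{e:norm}. For the lower bound we may treat the three terms separately.

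\paragraph{The terms in $k$ and $\delta$.} Let $m=\lfloor(M-1)/3\rfloor$. The sample space consists of a point $*$ and $m$ copies of $\mathbb Z/J\mathbb Z$, with $J$ large. The class consists of all densities that, on each copy, are linear combinations of $1$, $\cos(2\pi x/J)$ and $\sin(2\pi x/J)$.

Let $f$ put mass $1-\eta$ at $*$ and spread mass $\eta$ uniformly over the copies. Obtain $g_{j,z}$ by multiplying $f$ by $\sin^2(\pi(x-z)/J)$ on copy $j$, and normalizing by $Z=1-\eta/(2m)$. The zero sets of the $g_{j,z}$ cover all the copies. If they are all plausible for $P=f\mu$, Lemma \ref{l:radius} gives the bound $\eta/4$. This happens in each of the following cases.
\begin{itemize}
\item $\eta=2m\varepsilon$ in Huber's model, since then $(1-\varepsilon)g_{j,z}\le f$. By \eqref{e:models}, this gives $cMk/n$.
\item $\eta=m/(8n)$. With probability at least $7/8$ under $f$, copy $j$ is not visited, and then the likelihood ratio of $g_{j,z}$ to $f$ is at least one. This gives $cM/n$.
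\item $\eta=cm\log(1/\delta)/n$ and $\delta\le1/144$. For large $J$, the point $(j,z)$ is observed with probability at most $1/12$. The sum of $-\log\sin^2(\pi(X_i-z)/J)$ over the other observations in copy $j$ has mean at most $(n\eta/m)\log4$, because $\prod_{x=1}^{J-1}\sin(\pi x/J)=J2^{1-J}$. So the likelihood ratio is at least $\sqrt\delta$ outside an event of probability $1/6$, and $1/6+\sqrt\delta\le1/4$. This gives $cM\log(1/\delta)/n$.
\end{itemize}
The second case covers the term in $\delta$ when $\delta>1/144$, and the quadratic term when $M$ is bounded.

\paragraph{The quadratic term.} Let $m=M-1$ be large. The sample space is $\{*\}\cup\{0,1\}^m$. The $M$ components are the point mass at $*$ and the uniform laws $\nu_j$ on $\{x_j=1\}$. Let $\nu$ be uniform on the cube and put $\eta=cm^2/(n\log m)$.

Draw $\theta\in\{0,1\}^m$ with independent Bernoulli$(1/8)$ coordinates. Let $f_\theta$ have mass $1-\eta$ at $*$, and equal $\eta\sum_j\theta_j\nu_j/\sum_j\theta_j$ on the cube. Choose it arbitrarily in the class if $\theta=0$, an event of probability $(7/8)^m$. For $\theta\neq0$, its density with respect to $\nu$ on the cube is $2\eta\langle\theta,x\rangle/\sum_j\theta_j\le2\eta$.

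We first show that no coordinate of $\theta$ can be detected. Fix $j$ and the other coordinates $\theta_{-j}$, and assume that $s=\sum_{l\ne j}\theta_l\ge m/16$. This fails with probability at most $e^{-c'm}$. Let $f^0,f^1$ correspond to $\theta_j=0,1$, and let $a(x)=\sum_{l\ne j}\theta_lx_l$. The set $G=\{*\}\cup\{a\ge s/4\}$ has probability at least $1-2\eta e^{-s/8}$ under both laws.

On the cube, $f^1/f^0=(1+x_j/a)\,s/(s+1)$. Thus $Y=(f^1/f^0-1)1_G$ satisfies $|Y|\le4/s$ and vanishes at $*$. We have $\IE_0Y\le f^0(G^c)$ and $\IE_1Y=\IE_0Y+\IE_0Y^2$. Under either law, the first two moments of $Y$ are therefore at most $C\eta/m^2$. For small $c$ and large $m$, Bernstein's inequality gives $\IP(\sum_iY(X_i)>1/2)\le m^{-2}$.

Hence the likelihood ratio is at most $e^{1/2}<2$ outside an event of total probability $2m^{-2}$. The prior odds are $1/7$, so outside that event $\IP(\theta_j=1\mid X,\theta_{-j})\le1/4$, where $X$ is the sample. The variable $p_j=\IP(\theta_j=1\mid X,\theta_1,\dots,\theta_{j-1})$ is a conditional expectation of this probability. Markov's inequality and a union bound give
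\[
\IP\big(\max_jp_j>1/2\big)\le8/m .
\]

Generate $X$ and the estimate first. Then generate $\theta$ sequentially as $\theta_j=1\{V_j\le p_j\}$, with fresh independent uniform variables $V_j$. Put $\xi_j=1\{V_j>1/2\}$. The point $\xi$ has law $\nu$ and is independent of $T=\{\hat f>0\}$. If $\max_jp_j\le1/2$ and $\theta\ne0$, then $\langle\theta,\xi\rangle=0$ and $f_\theta(\xi)=0$, so $\xi\in T$ makes the loss infinite.

Suppose that the loss is at most $\eta/4$ with probability at least $1-\delta$. Then
\[
\IE\,\nu(T)=\IP(\xi\in T)\le\delta+8/m+(7/8)^m<1/4 .
\]
On the other hand, for $\theta\ne0$, the loss is at least $\eta(1-2\nu(T))$ by \eqref{e:comp}. So $\nu(T)\ge3/8$ with probability at least $7/8$, and $\IE\,\nu(T)\ge21/64$. This is a contradiction. \qed

\subsection*{Proof of Proposition \ref{p:any}}

Clearly (ii) implies (i). For the converse, take $S=\lceil8k+128\log(1/\delta)\rceil$ blocks. On each, run an estimator whose clean risk at level $1/16$ is $r\le1/40$. By (B), Lemma \ref{l:median} and \eqref{e:norm}, the normalized pointwise median has loss at most $8r$ with probability at least $1-\delta$. Since $n/S\to\infty$, (i) lets us take $r\to0$.

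By \eqref{e:comp} and Lemma \ref{l:radius}, $\RK(n,0,1/16)$ is at least $\RH^0(n,1/16)$ and at least $\Psi(1/(64n))/4$. Thus (i) implies (iii).

Conversely, let $t>4\RH^0(n,1/16)$ and suppose that $\Psi(t)<r\le1/10$. Approximately projecting a Hellinger estimator onto a countable dense subset of $\F$ gives $f'\in\F$ with $H^2(f',f)\le t$ with probability at least $15/16$. To each possible $f'$, attach a function $q$ with $D(q\|g)\le r$ for all $g\in\F$ such that $H^2(f',g)\le t$. By \eqref{e:norm}, the normalized $q$ has risk at most $2r$. Thus (iii) implies (i). \qed

\subsection*{Proof of Proposition \ref{p:convex}}

The admissible pairs form a convex set, and $H^2$ is convex. The space of continuous functions is separable, so each $\lambda_{P,s}$ is a countable infimum.

\paragraph{Scaling and lower bounds.} If $H^2(P,Q)\le As$, mixing $(g,Q)$ into $(f,P)$ with weight $1/A$ gives a pair within squared distance $s$ of $P$. Hence $f-\lambda_{P,s}\ge(f-\lambda_{P,As})/A$. For $0\le\lambda\le f$,
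\begin{equation}\label{e:sq}
\frac{(f-\lambda)^2}{4f}\le(\sqrt f-\sqrt\lambda)^2\le\frac{(f-\lambda)^2}f ,
\end{equation}
and so $\Omega(As)\le4A^2\Omega(s)$.

The lower bound in (a) follows from \eqref{e:comp} and Lemma \ref{l:radius}. For (b), clearly $\RL^\varepsilon\ge\RH^\varepsilon$. Take an estimator $q$ with risk $r$ in the sense of $\RL^\varepsilon$. Fix $(f,P)$, and let $q^\circ$ be the pointwise median of $q$ under $P^n$.

Let $(g,Q)$ be admissible with $H^2(P,Q)\le s:=c\log(1/\delta)/n$, and put $Q'=(P+Q)/2$. Since $P\le2Q'$, \eqref{e:comp} gives $D(P\|Q')\le Cs$. By data processing, any event of $Q'^n$-probability at most $\delta$ has $P^n$-probability at most $(Cns+\log2)/\log(1/\delta)\le1/4$. So $q\le(f+g)/2$ with $P^n$-probability at least $3/4$, and $q^\circ\le(f+g)/2$. It follows that $q^\circ\le(f+\lambda_{P,s})/2$. Lemma \ref{l:median} and \eqref{e:sq} give $4r\ge H^2(q^\circ,f)\ge H^2(\lambda_{P,s},f)/16$. The scaling inequality removes the constant in $s$.

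\paragraph{Upper bounds: reduction to a prior.} Fix $R>\RH^\varepsilon(n,\delta)$. The first $n$ observations give an estimate $\hat g$ with $H^2(\hat g,f)\le R$ with probability at least $1-\delta$. By separability we may assume that $\hat g$ takes countably many values. Condition on it. The class $\F'=\{g\in\F:H^2(\hat g,g)\le R\}$ is convex and has squared diameter at most $4R$.

Put $t'=C_0t$ with $C_0$ large, and
\[
\Omega_\gamma=\sup_{(f,P)}\int\big(\sqrt f-\sqrt{\lambda_{P,9t'}/\gamma}\big)_+^2 .
\]
Then $\Omega_1=\Omega(9t')$ and $\Omega_\gamma\le W_\gamma(9t')$. We claim that the last $n$ observations yield an estimate $q$ such that, for every admissible $(f,P)$ with $f\in\F'$, with probability at least $1-\delta$,
\begin{equation}\label{e:goal}
q\le f\qquad\text{and}\qquad\int\big(\sqrt f-\sqrt{q/\gamma}\big)_+^2\le6\,(4R+\Omega_\gamma+3\zeta/\gamma).
\end{equation}
Given this, $q'=\min(\hat g,q/\gamma)$ satisfies $q'\le f/\gamma$, and $H^2(q',f)$ is at most $R$ plus the integral in \eqref{e:goal}. Part (b) is then the case $\gamma=1$, and part (a) follows from \eqref{e:comp} and \eqref{e:norm}.

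Our estimate uses only the cell labels of the observations. It is constant on cells, with values in $\mathcal S=\zeta\{0,1,\dots,\lceil N/\zeta\rceil\}$. There are finitely many such rules. By the minimax theorem for games in which one player has finitely many pure strategies, it suffices to achieve \eqref{e:goal} with Bayes probability $1-\delta$ for each finitely supported prior on $(f,P)$.

Since only labels are used, we may assume that every contaminating law is proportional to $\mu$ within each cell. Write $\tilde P$ for the law of the label. Replacing the density of $P$ by its cell averages moves it by at most $\sqrt\zeta$ in Hellinger distance. Hence $H(P,Q)\le H(\tilde P,\tilde Q)+2\sqrt\zeta$. As $\zeta\le t'$,
\begin{equation}\label{e:label}
H^2(P,Q)>9t'\quad\Longrightarrow\quad H^2(\tilde P,\tilde Q)>t' .
\end{equation}

\paragraph{Upper bounds: a posterior quantile.} Let $\pi_i$ be the posterior after $i$ labels and $(f_i,P_i)$ its mean. By convexity, this pair is admissible and $f_i\in\F'$. Put $\lambda_i=\lambda_{P_i,9t'}$.

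Choose a point $x_b$ in each cell $b$, and let $\beta=\delta/(2N)$. Let $s_b$ be the smallest $s\in\mathcal S$ such that $\pi_n(f(x_b)\le s)>\beta$. Define $q=(s_b-2\zeta)_+$ on cell $b$. With posterior probability at least $1-\beta$ we have $f(x_b)>s_b-\zeta$. Therefore $q\le f$ with Bayes probability at least $1-\delta/2$.

To bound $q$ from below we use a square-root supermartingale, as in Walker \cite{walker}. Fix $b$ and $s\in\mathcal S$, and let $p_i=\pi_i(f(x_b)\le s)$. When $p_i>0$, let $(g_i,Q_i)$ be the mean of $\pi_i$ conditioned on this event. It is admissible, and $g_i(x_b)\le s$. The next label $Y$ has conditional law $\tilde P_i$, and $p_{i+1}=p_i\tilde Q_i(Y)/\tilde P_i(Y)$. Thus
\[
\IE\big[\sqrt{p_{i+1}}\mid\text{past}\big]=\sqrt{p_i}\,\big(1-\tfrac12H^2(\tilde P_i,\tilde Q_i)\big).
\]
If $\lambda_i(x_b)>s$, then $H^2(P_i,Q_i)>9t'$ by the definition of $\lambda_i$. By \eqref{e:label}, the last factor is then at most $e^{-t'/2}$. With $J=\#\{0\le i<n:\lambda_i(x_b)>s\}$, we obtain $\IE[\sqrt{p_n}\,e^{t'J/2}]\le1$, and so
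\[
\IP(p_n>\beta,\ J\ge n/2)\le\beta^{-1/2}e^{-nt'/4}.
\]
There are at most $3N^2/\zeta$ pairs $(b,s)$. For large $C_0$, the union of these events has probability at most $\delta/2$. Outside it, for every cell $b$, we have $s_b\ge\lambda_i(x_b)$ for more than half of the indices $i$.

Each $\lambda_i$ oscillates by at most $\zeta$ on a cell. So at every point, $q\ge\lambda_i-3\zeta$ for more than half of the indices. For such an index,
\[
\big(\sqrt f-\sqrt{q/\gamma}\big)_+\le|\sqrt f-\sqrt{f_i}|+\big(\sqrt{f_i}-\sqrt{\lambda_i/\gamma}\big)_++\sqrt{3\zeta/\gamma}.
\]
The square of the left side is thus at most $2/n$ times the sum, over all $i<n$, of the squares of the right side. We integrate, using $H^2(f,f_i)\le4R$ and the definition of $\Omega_\gamma$, and obtain \eqref{e:goal}. \qed

\end{document}
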